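# The Cost of Finding One Conjunction with Batch-iFDD

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-iFDD is a matching pursuit method for value function approximation that avoids a large feature pool by examining only pairwise conjunctions of the features it already has. This paper determines what that restriction costs when the value function is a single conjunction. We construct an MDP with $n$ state bits, whose value function is a conjunction of three of them, on which Batch-iFDD adds $2^{n-O(n/\log n)}$ features while its error falls by less than 4%. The exponent is asymptotically optimal, and the bound persists if each feature is chosen to maximize the true error reduction. We then replace the LSTD solver by an $L_1$-regularized one. On a class of MDPs containing this example, the resulting method approximates any conjunction of $k$ bits to constant accuracy with $2^{O(\sqrt k)}$ added features, whatever the dimension and state distribution. A second construction gives a matching $2^{\Omega(\sqrt k)}$ lower bound.

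## 1 Introduction

Linear value function approximation in a factored domain needs features that capture interactions between state variables, and there are exponentially many to choose from. Matching pursuit methods such as OMP-TD [Painter-Wakefield and Parr, 2012] select them from a pool listed in advance. Batch-iFDD [Geramifard *et al.*, 2013], which builds on the online iFDD algorithm [Geramifard *et al.*, 2011], instead grows its pool from coarse features to fine ones. Its analysis bounds the progress made when the pool contains a feature well correlated with the Bellman error. It does not say how long the search takes to reach such a feature.

The most favorable target for this search is a single conjunction, and under product distributions coarse-to-fine methods handle it well. Agarwal *et al.* [2014] use this case to motivate their adaptive polynomial expansion, and Brutzkus *et al.* [2019] analyze it for greedy decision trees. Kalai *et al.* [2009] treat richer targets under smoothed product distributions. The steady state distribution of an MDP, however, is rarely a product.

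Known negative results concern other obstacles. Lower bounds for greedy trees use parity-like or specially built targets [Blanc *et al.*, 2021; Tan *et al.*, 2024]. Feldman [2011] hides conjunctions from correlational queries by choosing the distribution, but his targets have growing width and his learners cannot see correlations between features. Painter-Wakefield and Parr [2012] use the transition dynamics to make OMP-TD select arbitrarily many unnecessary features. None of these isolates the price of the restricted pool.

This paper quantifies that price. We (1) show that a conjunction of three bits can force Batch-iFDD to add $|\mathcal S|^{1-o(1)}$ features, on an MDP that is easy for OMP-TD (Theorem 3.1), (2) show that three is the smallest width for which this can happen (Lemma 3.3), (3) prove matching $2^{\Theta(\sqrt k)}$ bounds for the same search with a regularized solver (Theorem 3.2), and (4) extend the first bound to sampled data (Section 4).

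## 2 Preliminaries

This section fixes notation and defines the two algorithms we analyze.

### 2.1 Policy Evaluation

A fixed policy on the state space $\mathcal S=\{0,1\}^n$ induces a transition matrix $P$, a reward vector $R$, and a steady state distribution $\mathbf d$. For a discount factor $\gamma\in[0,1)$, the value function satisfies $V=R+\gamma PV$. Expectations, inner products $\langle F,G\rangle=E[FG]$, and norms are taken under $\mathbf d$. Functions that agree on the support of $\mathbf d$ are identified.

An approximation $\tilde V$ has *residual* $r=V-\tilde V$, *error* $\|r\|$, and *Bellman error* $\delta=(I-\gamma P)r$. LSTD [Bradtke and Barto, 1996] returns the $\tilde V$ in the span of the current features whose Bellman error is orthogonal to that span. Until Section 4, all expectations are exact.

### 2.2 Conjunctions and the Pair Operator

One coordinate is reserved as a bias and equals 1 on the support of $\mathbf d$. The null feature of Geramifard *et al.* [2013], which indicates the all-zero state, then vanishes and is dropped.

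A *feature* is a set $f$ of the remaining coordinates, with $\phi_f(s)=\prod_{i\in f}s_i$ and *width* $|f|$. The bias is $\phi_\emptyset=1$. The *base features* are those of width at most one. For a feature set $\chi$, the *candidates* are

$$\texttt{pair}(\chi)=\{f\cup g: f,g\in\chi,\ f\cup g\notin\chi\}.$$

### 2.3 Batch-iFDD⁺

Define

$$\operatorname{score}(f)=\frac{|\langle\delta,\phi_f\rangle|}{\|\phi_f\|},\qquad \operatorname{gain}(f)=\frac{|\langle\delta,\phi_f\rangle|}{\operatorname{dist}(\phi_f,\operatorname{span}\chi)},$$

with $0/0=0$. Gain is used only with LSTD, and it is at least the score.

**Batch-iFDD⁺** starts from the base features. Each iteration runs LSTD and adds a candidate of largest score, breaking ties arbitrarily. This is the rule in Equations 2 and 10 of Geramifard *et al.* [2013]. Their Equation 2 also discards candidates at too large an angle from $\delta$, which can only stop the search earlier.

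We call a selection rule *weakly greedy* if the gain of the feature it adds is at least $2^{-n}$ times the largest candidate score. Batch-iFDD⁺ is weakly greedy, and so is maximizing the gain.

### 2.4 Lasso-iFDD

Our variant keeps the candidates and the score but uses the $L_1$-regularized fixed point of Kolter and Ng [2009]. For $\lambda>0$, this is an approximation $\tilde V=\sum_{f\in\chi}\theta_f\phi_f$ satisfying

$$\langle\delta,1\rangle=0,\qquad |\langle\delta,\phi_f\rangle|\le\lambda\|\phi_f\|,\qquad \theta_f\langle\delta,\phi_f\rangle=\lambda|\theta_f|\,\|\phi_f\|\quad(\emptyset\ne f\in\chi).\tag{1}$$

**Lasso-iFDD** starts from the base features and runs in stages $t=0,1,2,\dots$, with $\lambda_t=2^{-t}$:

**1.** Solve (1) with $\lambda=\lambda_t$.

**2.** If the largest candidate score is at least $4\lambda_t$, add a candidate attaining it and return to step 1. Otherwise begin the next stage.

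Growing an $L_1$-regularized model by such a test is the grafting idea of Perkins *et al.* [2003].

## 3 Theoretical Results

We keep the three assumptions of Geramifard *et al.* [2013] and add two.

**Assumptions:**

**A1–A3.** The state space is binary, the policy is fixed, and the initial features are the coordinates.

**A4.** $V=\phi_{f^*}$ for a single feature $f^*$ of width $k\ge1$.

**A5.** The next state is drawn from $\mathbf d$, independently of the current state.

For every $\gamma$, any pair $(\mathbf d,V)$ arises from an MDP satisfying A5, by taking $R=V-\gamma E[V]$. Our constructions therefore need only specify $\mathbf d$ and $V$.

Under A5 we have $\delta=r-\gamma E[r]$. Both solvers enforce $\langle\delta,1\rangle=0$, so

$$E[r]=0\quad\text{and}\quad\delta=r.$$

Hence LSTD is orthogonal projection, and adding $f$ lowers the squared error by exactly $\operatorname{gain}(f)^2$. Maximizing the gain thus maximizes the true error reduction, the objective in Equation 1 of Geramifard *et al.* [2013].

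Assumption A5 strengthens the lower bounds, since it removes every difficulty caused by bootstrapping. It restricts the upper bound, whose proof also applies to arbitrary dynamics when $\gamma=0$.

**Theorem 3.1** *For every $\gamma\in[0,1)$ and all large $n$, there is an MDP satisfying A1–A5 with $k=3$ on which the following holds. With LSTD and any weakly greedy rule, including Batch-iFDD⁺, the error stays in $[0.121,\,0.125]$ for the first $2^{n-O(n/\log n)}$ iterations.*

There are fewer than $2^n$ features, so the exponent is asymptotically optimal. Two well-chosen additions would make the error zero.

**Theorem 3.2** *Let $\gamma\in[0,1)$.*

*(a) Under A1–A5, for every $\varepsilon\in(0,1]$, Lasso-iFDD reaches error at most $\varepsilon$ after adding at most $2^{204\sqrt k/\varepsilon}$ features. Its error stays at most $\varepsilon$ afterwards.*

*(b) For every $k\ge70$, there is an MDP satisfying A1–A5 with $n\le2k$ on which both Lasso-iFDD and Batch-iFDD⁺ have error at least $1/4$ as long as they have added at most $2^{\sqrt k/9-2}$ features.*

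*Hence, for each fixed $\varepsilon<1/4$, the worst-case number of features that Lasso-iFDD adds is $2^{\Theta(\sqrt k)}$.*

Lemma 3.3 first identifies the easy cases and shows that the search cannot be stopped by making all scores zero. Lemmas 3.4–3.6 then give the construction for Theorem 3.1. Lemma 3.7 is the main step of Theorem 3.2(a), and Lemma 3.8 supplies the hard distribution for part (b).

Throughout, let $\ell(s)=\sum_{i\in f^*}(1-s_i)$ count the target bits that are off. Then $1-V\le\ell\le k$ and $\ell V=0$. For any $\tilde V=\sum_{f\in\chi}\theta_f\phi_f$, it follows that

$$\ell r=-\ell\tilde V=\sum_{f\in\chi}\theta_f\sum_{i\in f^*}\big(\phi_{f\cup\{i\}}-\phi_f\big).\tag{2}$$

Every feature on the right lies in $\chi\cup\texttt{pair}(\chi)$. Also, every $Q$ with $E[Q]=0$ satisfies

$$\langle Q,V\rangle=-E[Q(1-V)]\le\sqrt{E[\ell Q^2]}.\tag{3}$$

**Lemma 3.3** *Assume A1–A5 and use LSTD.*

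*(a) If the error is positive, some candidate has positive score.*

*(b) Suppose each iteration adds a feature of largest score from a pool that contains $f^*$ until $f^*$ is selected. Then the error after $t\ge1$ iterations is at most $1/\sqrt t$.*

**Proof** (a) If all scores vanish, (2) gives $E[\ell r^2]=0$. Then (3) gives $\|r\|^2=\langle r,V\rangle\le0$.

(b) This is the standard argument of DeVore and Temlyakov [1996]. Since $\operatorname{score}(f^*)\ge\langle r,V\rangle=\|r\|^2$, the squared errors satisfy $e_{t+1}\le e_t-e_t^2$. Hence $1/e_{t+1}\ge1/e_t+1$ as long as $e_{t+1}>0$. ∎

Part (b) covers Batch-iFDD⁺ when $k\le2$, so the width in Theorem 3.1 cannot be lowered. It also covers OMP-TD on the MDP of Theorem 3.1, given the $O(n^3)$ features of width at most three.

Our construction has two ingredients. The first encodes a bit so that a linear function recovers it exactly, although single coordinates are almost uncorrelated with it.

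**Lemma 3.4** *For all large $n$ there are $q=O(n/\log n)$, a vector $a\in\mathbb R^q$, and a random vector $Z\in\{-1,1\}^q$ such that $a^\top Z=1$ always and $|E[Z_j]|\le2^{-7n}$ for every $j$.*

**Proof** In Appendix A.

The second is a function that keeps the search occupied until every conjunction of its variables has been added.

**Lemma 3.5** *Let $w$ be uniform on $\{0,1\}^M$ and let $G(w)=1/(1+\sum_iw_i)$. Let $\mathcal W$ be a set of features on $w$ that contains those of width at most one but not all $2^M$ features. Let $p$ be the projection of $G$ onto $\operatorname{span}\mathcal W$. Then some $f\in\texttt{pair}(\mathcal W)$ satisfies*

$$|E[(G-p)\phi_f]|\ge16^{-M}(M+1)^{-3}.$$

**Proof** In Appendix B.

**Construction.** The state consists of the bias and three blocks: $x\in\{0,1\}^3$, $y\in\{0,1\}^q$, and $w\in\{0,1\}^M$, where $M=n-4-q$. The value function is $V=x_1x_2x_3$.

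Put $z_i=2x_i-1$ and $\psi=z_1z_2z_3$. Let $h=1$ if $x_1=x_2=x_3$, and $h=-1$ otherwise. Then $z_1z_2+z_1z_3+z_2z_3=1+2h$, so $h$ has degree two in $x$ and

$$V=\tfrac18\,(2+z_1+z_2+z_3+2h+\psi).\tag{4}$$

Let $g=(G-\bar G)/4$, where $\bar G$ is the uniform average of $G$. Note that $|g|\le1/4$. The distribution $\mathbf d$ is sampled in two steps:

**1.** Draw $(x,w)$ with probability $2^{-3-M}\big(1+\psi(x)g(w)\big)$.

**2.** Independently draw $Z$ from Lemma 3.4, and set $y_j=(1+hZ_j)/2$.

Both $x$ and $w$ have uniform marginals. For all functions $F(x)$ and $C(w)$,

$$E[FC]=E[F]\,E[C]+E[\psi F]\,E[gC].\tag{5}$$

Moreover, $h=\sum_ja_j(2y_j-1)$, so $h$ lies in the span of the base features.

**Lemma 3.6** *Suppose all features added so far involve only $w$. Let $\mathcal W$ be the features of $\chi$ involving only $w$, including the bias, and let $v$ be the projection of $g$ onto $\operatorname{span}\mathcal W$. Then the LSTD residual is $r=(\psi-v)/8$, and every candidate involving a bit of $x$ or $y$ has gain at most $2^{-7n}$.*

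**Proof** Let $\rho=(\psi-v)/8$. By (4), $V-\rho\in\operatorname{span}\chi$.

Let $A$ be a product of bits of $x$ and $y$. The conditional expectation $F=E[A\mid x,w]$ depends only on $x$. Two applications of (5) give, for any $C(w)$,

$$8\langle\rho,AC\rangle=E[F]\,E[(g-v)C]+E[\psi F]\,E[(1-gv)C].\tag{6}$$

The first term vanishes when $C$ is a feature in $\mathcal W$.

The second term vanishes when $A$ is one of $1$, $x_i$, $x_ix_{i'}$, $y_j$, or $y_jy_{j'}$. In the last two cases $F$ is a function of the two-valued $h$, and hence affine in $h$. In all five cases $F$ therefore has degree at most two, so $E[\psi F]=0$.

Thus $\rho$ is orthogonal to every feature of $\chi$, which proves $r=\rho$. It is also orthogonal to every candidate involving $x$ or $y$, except possibly those of the form $x_iy_j$.

For $A=x_iy_j$, write $\mu_j=E[Z_j]$. Then $F=x_i(1+\mu_jh)/2$, so $|E[\psi F]|\le|\mu_j|$. Since $E[1-gv]=1-\|v\|^2\in[0,1]$, Equation 6 gives

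$$|\langle r,x_iy_j\rangle|\le2^{-7n}/8.$$

It remains to show that $x_iy_j$ is at distance at least $1/8$ from $\operatorname{span}\chi$. Consider the random variable $\omega=z_ih(Z_j-\mu_j)$, which has $\|\omega\|\le1$.

Because $Z$ is independent of $(x,w)$, $\omega$ is orthogonal to every function of $(x,w)$. Flipping all bits of $x$ preserves $h$ and negates $z_i$, so $z_i$ is a uniform sign independent of $(h,Z)$. Hence $\omega$ is also orthogonal to every function of $y$. Each feature in $\chi$ is of one of these two kinds, so $\omega\perp\operatorname{span}\chi$. Finally,

$$\langle\omega,x_iy_j\rangle=E[z_ix_i]\cdot\tfrac12E\big[h(Z_j-\mu_j)(1+hZ_j)\big]=\tfrac14(1-\mu_j^2)\ge\tfrac18.$$

The distance bound follows from Cauchy–Schwarz. ∎

**Proof of Theorem 3.1** Suppose all features added so far involve only $w$, and some feature on $w$ is still missing. We have $g-v=(G-p)/4$. By Lemma 3.5 and Equation 6 with $A=1$, some candidate has score at least

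$$\frac{16^{-M}}{32(M+1)^3}\ge2^{-5n}$$

for large $n$. A weakly greedy rule therefore adds a feature of gain at least $2^{-6n}$. By Lemma 3.6, that feature involves only $w$.

By induction this continues for $2^M-M-1=2^{n-O(n/\log n)}$ iterations. Throughout, (5) gives $E[\psi v]=E[gv]=\|v\|^2$, so $\|r\|^2=(1-\|v\|^2)/64$. Since $\|v\|\le1/4$, the error lies between $\sqrt{15}/32>0.121$ and $1/8$. ∎

**Insight:** The search can reach $x_1x_2x_3$ only through one of $x_1x_2$, $x_1x_3$, and $x_2x_3$. LSTD reconstructs the sum of these three from the base features, after which none of them reduces the error at all. Thus a more accurate estimate of the one-step error reduction cannot help. The reconstruction does require huge weights, since $1=a^\top E[Z]\le2^{-7n}\|a\|_1$. This suggests changing the solver.

We now turn to Lasso-iFDD. Because $\delta=r$, Equation 1 states the optimality conditions for minimizing

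$$J=\tfrac12\|V-\tilde V\|^2+\lambda B,\qquad\text{where } B=\sum_{f\ne\emptyset}|\theta_f|\,\|\phi_f\|.$$

The minimum is initially at most $\operatorname{Var}(V)/2\le1/8$. It cannot rise when a feature is added or $\lambda$ is lowered.

Write $\tilde V_t$, $r_t$, $B_t$, and $J_t$ for the values at the end of stage $t$. Define

$$\Psi_t=J_t+\lambda_t,\qquad\Delta_t=\Psi_t-\Psi_{t+1}=J_t-J_{t+1}+\lambda_t/2.$$

The next lemma shows that residuals from distant stages are nearly orthogonal when states are reweighted by $\ell$.

**Lemma 3.7** *Under A1–A5, for all stages $t<t'$,*

$$|E[\ell\,r_tr_{t'}]|\le20k\,2^{t-t'}\Delta_t\qquad\text{and}\qquad E[\ell\,r_t^2]\le22k\,\Delta_t.$$

**Proof** Equation 1 at the end of stage $t+1$ gives

$$\langle r_{t+1},\tilde V_t\rangle\le\lambda_{t+1}B_t,\qquad\langle r_{t+1},\tilde V_{t+1}\rangle=\lambda_{t+1}B_{t+1}.$$

Expanding $r_t=r_{t+1}+(\tilde V_{t+1}-\tilde V_t)$ therefore yields

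$$\tfrac12\|r_t\|^2+\lambda_{t+1}B_t\ge J_{t+1}+\tfrac12\|r_t-r_{t+1}\|^2.$$

The left side equals $J_t-\lambda_tB_t/2$. Hence

$$\lambda_tB_t+\|r_t-r_{t+1}\|^2\le2(J_t-J_{t+1}).\tag{7}$$

Since $E[\tilde V_t]=E[V]$ and $E[\phi_f]\le\|\phi_f\|$, the bias weight of $\tilde V_t$ is at most $1+B_t$ in absolute value. Its weights therefore satisfy $\sum_f|\theta_f|\|\phi_f\|\le1+2B_t$, with the bias included.

At the end of stage $t'$, present features have score at most $\lambda_{t'}$ and candidates have score below $4\lambda_{t'}$. Take the inner product of $r_{t'}$ with Equation 2 for $r_t$. Using $\|\phi_{f\cup\{i\}}\|\le\|\phi_f\|$, we obtain

$$|E[\ell\,r_tr_{t'}]|\le5k\lambda_{t'}(1+2B_t).$$

By (7), $\lambda_t(1+2B_t)\le4\Delta_t$. This proves the first claim.

For the second, use $0\le\ell\le k$, Equation 7, and the first claim:

$$\begin{aligned}E[\ell r_t^2]&\le E[\ell r_t^2]+E[\ell r_{t+1}^2]\\&=E[\ell(r_t-r_{t+1})^2]+2E[\ell\,r_tr_{t+1}]\le2k\Delta_t+20k\Delta_t.\qquad∎\end{aligned}$$

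**Proof of Theorem 3.2(a)** Fix $T\ge1$ and let $Q=\sum_{t=T+1}^{2T}r_t$. Since $\sum_{t>T}\Delta_t\le\Psi_T$, Lemma 3.7 gives

$$E[\ell Q^2]\le(22+2\cdot20)\,k\Psi_T\le64k\Psi_T.$$

By (1), $\langle r_t,V\rangle=\|r_t\|^2+\lambda_tB_t\ge J_t$. Summing over the stages in $Q$ and applying (3),

$$TJ_{2T}\le\langle Q,V\rangle\le8\sqrt{k\Psi_T}.$$

Also $T\lambda_{2T}\le2^{-T/2}\le\sqrt{k\Psi_T}$. Therefore

$$\Psi_{2T}\le9\sqrt{k\Psi_T}\,/\,T.$$

Since $\Psi_1\le1$, induction gives $\Psi_T\le36^2k/T^2$ whenever $T$ is a power of two. From the end of such a stage onward, the error is at most $\sqrt{2J_T}\le51\sqrt k/T$.

Let $T$ be the least power of two with $T\ge51\sqrt k/\varepsilon$, so that $T\le102\sqrt k/\varepsilon$. It remains to count the features added through stage $T$.

Adding a feature of score $\sigma\ge4\lambda$ and optimizing only its weight lowers $J$ by $(\sigma-\lambda)^2/2\ge\lambda^2$. So each of these additions lowers $J$ by at least $4^{-T}$. Since $0\le J\le1/8$, there are at most $4^T\le2^{204\sqrt k/\varepsilon}$ of them. ∎

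**Insight:** The algorithm does not know $\ell$, but by Equation 2 its candidates test the product of $\ell$ with every earlier residual. Passing these tests makes the residuals nearly conjugate with respect to $\ell$. The nonzero values of $\ell$ lie in $[1,k]$, and the $O(\sqrt k)$ stages parallel the square root of the condition number in the conjugate gradient method [Hestenes and Stiefel, 1952]. The proof does not require that $f^*$ ever be found.

For the matching lower bound, we provide a second, expensive description of $V$ that always looks better locally. The next lemma measures its expense. It is a distributional form of a folklore random restriction argument [see Chattopadhyay *et al.*, 2025].

**Lemma 3.8** *Let $K\ge7$ and $D=\lceil\sqrt{K/6}\,\rceil$. There is a distribution $\mu$ on $\{0,\dots,K\}$ with the following property. Draw $c\sim\mu$, and let $y\in\{0,1\}^{2K}$ be uniform among strings with $c$ ones. If $U(y)$ is an affine function plus a linear combination of at most $2^{D-2}$ conjunctions, then $E\,|\mathbf 1[c=0]-U(y)|\ge1/4$.*

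**Proof** In Appendix C.

**Proof of Theorem 3.2(b)** Let $K=\lfloor k/10\rfloor$. Draw $c$ and $y$ as in Lemma 3.8. Given these, draw $x\in\{0,1\}^k$ uniformly among strings with $c$ zeros. The state consists of the bias, $x$, and $y$, and the value function is $V=x_1\cdots x_k$. On the support,

$$\ell=c=\sum_jy_j\qquad\text{and}\qquad V=\mathbf 1[c=0].$$

We claim that, while the error is positive, both algorithms add only features on $y$. Suppose this has held so far.

Each solver minimizes a convex objective that is strictly convex in the fitted function, so $\tilde V$ is unique on the support. The problem is invariant under permutations of the bits of $x$, and hence so is $\tilde V$. Averaging over these permutations replaces each base feature $x_i$ by $1-\frac1k\sum_jy_j$. Thus $\tilde V$ is an affine function of $y$ plus a combination of the added features. In particular, $r$ is a function of $y$.

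Let $\sigma$ be the largest candidate score when a feature is about to be added. Then $\sigma>0$, and every present feature has score at most $\sigma/4$. For Lasso-iFDD this follows from (1) and step 2. For Batch-iFDD⁺ it follows from orthogonality and Lemma 3.3(a). There are two kinds of candidates involving $x$.

**Case $x_i\phi_f$, with $f\in\chi$ a feature on $y$:** We have $E[x_i\mid y]=1-\frac1k\sum_jy_j\ge0.9$. Each $y_j\phi_f$ is a present feature or a candidate, so

$$|\langle r,x_i\phi_f\rangle|\le|\langle r,\phi_f\rangle|+\frac1k\sum_{j=1}^{2K}|\langle r,y_j\phi_f\rangle|\le\Big(\frac14+\frac15\Big)\sigma\|\phi_f\|.$$

Since $\|x_i\phi_f\|^2\ge0.9\|\phi_f\|^2$, the score is below $\sigma/2$.

**Case $x_ix_{i'}$:** Here

$$E[x_ix_{i'}\mid y]=1-\frac2k\sum_jy_j+\frac1{k(k-1)}\sum_{j\ne j'}y_jy_{j'}\ge0.8.$$

Using $E[r]=0$, we get $|\langle r,x_ix_{i'}\rangle|\le(0.1+0.04)\sigma$. The score is again below $\sigma/2$.

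The added feature therefore involves only $y$, which proves the claim. By Lemma 3.8, $\|r\|\ge E|r|\ge1/4$ as long as at most $2^{D-2}$ features have been added. Finally, $K\ge k/12$ for $k\ge70$, so $D\ge\sqrt k/9$. ∎

## 4 Sampled Data and Full Support

In practice Batch-iFDD⁺ estimates its scores from a batch of transitions. The distribution in Theorem 3.1 also gives many states zero probability. The lower bound depends on neither idealization, because its proof leaves a gap between the competing scores.

**Corollary 4.1** *For each large $n$, Batch-iFDD⁺ has error at least $0.12$ for $2^{n-O(n/\log n)}$ iterations in each of the following settings:*

*(a) on the MDP of Theorem 3.1, with LSTD and the scores computed from $m$ transitions sampled in steady state, with probability tending to one as $m\to\infty$;*

*(b) with exact expectations, on an MDP satisfying A1–A5 with $k=3$ in which every state with bias 1 has positive probability.*

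**Proof** Only finitely many sets $\chi$ occur in Lemma 3.6. Whenever a feature on $w$ is missing, some candidate has score at least $2^{-5n}$, while those involving $x$ or $y$ have score at most $2^{-7n}$. It therefore suffices to show that errors and scores converge for each fixed $\chi$.

(a) Express $\operatorname{span}\chi$ in a basis on the support of $\mathbf d$. The sampled LSTD system converges almost surely to the exact system, which is nonsingular. So the solutions and scores converge. Candidates that vanish on the support never occur in the sample.

(b) Replace $\mathbf d$ by $(1-\tau)\mathbf d+\tau\mathbf u$, where $\mathbf u$ is uniform on the states with bias 1, and let $r_\tau$ be the new residual. Extend $r$ to all states by fixing its weights. Optimality of $r_\tau$ and the Pythagorean theorem under $\mathbf d$ give

$$(1-\tau)\|r_\tau-r\|_{\mathbf d}^2+\tau\|r_\tau\|_{\mathbf u}^2\le\tau\|r\|_{\mathbf u}^2.$$

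As $\tau\to0$, the error and the scores of features with $\|\phi_f\|_{\mathbf d}>0$ therefore converge. Every other score is at most $\sqrt\tau\,\|r_\tau\|_{\mathbf u}$, which tends to zero. ∎

## 5 Conclusions

We showed that restricting matching pursuit to pairwise conjunctions can raise the cost of constant accuracy from $O(1)$ iterations to $|\mathcal S|^{1-o(1)}$, even for a noiseless conjunction of three bits. So no subexponential guarantee for Batch-iFDD can follow from the sparsity and width of the value function alone, and exact maximization of the one-step error reduction does not change this. An $L_1$-regularized solver removes the dependence on the dimension, and its worst-case cost on a conjunction of $k$ bits is $2^{\Theta(\sqrt k)}$.

These results have limits. Theorem 3.1 concerns unregularized LSTD and uses exponentially large weights, so it does not cover the small fixed ridge term in the experiments of Geramifard *et al.* [2013]. The upper bound is proved for exact expectations, under A5 or with $\gamma=0$. Its constant is far from practical, and we have not shown that its dependence on $\varepsilon$ is tight. Whether a similar guarantee holds under general dynamics remains open.

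## A Proof of Lemma 3.4

Alon and Vũ [1997], extending a construction of Håstad [1994], proved that the largest possible absolute value of an entry of the inverse of an invertible $b\times b$ matrix with entries in $\{0,1\}$ is $b^{(1/2+o(1))b}$.

Take $b=\lceil15n/\log_2n\rceil$. For large $n$, there is then such a matrix $A$ whose inverse has an entry of absolute value at least $2^{7n+1}$. Let $q=b+1$ and

$$H=\begin{bmatrix}1&\mathbf 1^\top\\ \mathbf 1&\mathbf 1\mathbf 1^\top-2A\end{bmatrix}\in\{-1,1\}^{q\times q}.$$

The Schur complement of the top left entry is $-2A$. So $H$ is invertible, and the bottom right block of $H^{-1}$ is $-A^{-1}/2$. Some column $c$ of $H^{-1}$ thus has $\|c\|_1\ge2^{7n}$.

With probability $|c_i|/\|c\|_1$, let $Z$ be the $i$th column of $H$ multiplied by $\operatorname{sign}(c_i)$. Then $E[Z]=Hc/\|c\|_1$. Since $Hc$ is a standard basis vector, $|E[Z_j]|\le2^{-7n}$ for all $j$. The possible values of $Z$ are linearly independent, so some $a$ satisfies $a^\top Z=1$ for all of them. ∎

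## B Proof of Lemma 3.5

Every function $F$ on $\{0,1\}^M$ has a unique expansion $\sum_fF_f\phi_f$. Identifying sets with their indicator vectors, Möbius inversion gives

$$F_f=\sum_{f'\subseteq f}(-1)^{|f\setminus f'|}F(f'),\qquad\text{so}\qquad|F_f|\le2^M\|F\|.$$

Since $\|p\|\le\|G\|\le1$, we have $\sum_f|p_f|\le4^M$. The coefficients of $G$ are

$$G_f=(-1)^{|f|}\sum_j\binom{|f|}{j}\frac{(-1)^j}{j+1}=(-1)^{|f|}\int_0^1(1-t)^{|f|}\,dt=\frac{(-1)^{|f|}}{|f|+1}.$$

Let $e=G-p$. For a feature $f\notin\mathcal W$ we have $e_f=G_f$, so $\|e\|\ge2^{-M}/(M+1)$.

Next, $(1+\sum_iw_i)\,e=1-p-\sum_iw_ip$, and $e$ is orthogonal to $1-p$. Therefore

$$\|e\|^2\le E\Big[\Big(1+\sum_iw_i\Big)e^2\Big]=-\sum_{i=1}^M\sum_{f\in\mathcal W}p_f\,E[e\,\phi_{f\cup\{i\}}].$$

Some $i$ and $f\in\mathcal W$ must then satisfy

$$|E[e\,\phi_{f\cup\{i\}}]|\ge\frac{\|e\|^2}{M4^M}\ge16^{-M}(M+1)^{-3}.$$

This correlation is nonzero, so $f\cup\{i\}\notin\mathcal W$. Hence $f\cup\{i\}\in\texttt{pair}(\mathcal W)$. ∎

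## C Proof of Lemma 3.8

Nisan and Szegedy [1994] proved that a real polynomial within $1/3$ of the OR of $K$ bits on every input has degree at least $\sqrt{K/6}$. So no univariate polynomial of degree below $D$ is within $1/3$ of $\mathbf 1[c=0]$ on all of $\{0,\dots,K\}$.

By linear programming duality, there is a function $\nu$ on $\{0,\dots,K\}$ with $\sum_c|\nu(c)|=1$ and $\nu(0)\ge1/3$, such that $\sum_c\nu(c)p(c)=0$ for every polynomial $p$ of degree below $D$. Let $\mu=|\nu|$. Every such $p$ satisfies

$$E_{c\sim\mu}\,|\mathbf 1[c=0]-p(c)|\ge\sum_c\nu(c)\big(\mathbf 1[c=0]-p(c)\big)\ge\tfrac13.\tag{8}$$

Generate $y$ by choosing a uniform $K$-element subset $I$ of the $2K$ positions, drawing $c\sim\mu$ independently, and placing $c$ ones uniformly inside $I$. This gives the required distribution.

A fixed feature of width at least $D$ is contained in $I$ with probability at most $2^{-D}$. Since $D\ge2$, the function $U$ has at most $2^{D-2}$ such terms. So with probability at least $3/4$, none of them is contained in $I$.

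Fix such an $I$. Terms not contained in $I$ vanish. A term of width $j<D$ contained in $I$ has conditional mean $\binom cj/\binom Kj$ given $c$. Hence $E[U\mid I,c]$ is a polynomial in $c$ of degree below $D$.

By Jensen's inequality and (8), the mean absolute error given $I$ is at least $1/3$. Averaging over $I$ gives at least $1/4$. ∎
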